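# The Lion and Man Problem in Fractional Order Systems: Two Pursuers Suffice in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper deals with the pursuit of an evader that must stay in a compact set $G\subset\mathbb R^n$. Every player obeys the equation ${}^CD^\alpha z=w$, $w\in P$, with the Caputo derivative of an order $\alpha\in(0,1)$ and the same convex compact set $P$, which contains the origin in its interior. For $\alpha=1$, when $P$ and $G$ are balls, exact capture requires $n$ pursuers. We prove that, for $\alpha<1$ and $P$ with a $C^1$ boundary, two pursuers using quasi-strategies achieve exact capture in bounded time in every dimension. For $n\le 2$, one pursuer is enough. If $P$ is the unit ball and $n\ge3$, an evader starting in the interior of $G$ escapes from one pursuer, so in this case both numbers are optimal. The pursuers are allowed to leave $G$. If $G$ is convex and contains their initial states, they need to leave it only by an arbitrarily small distance.

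## Introduction

A controlled system can follow a copy of itself as closely as desired. For systems with the Caputo derivative of an order $\alpha\in(0,1)$, this was established by Gomoyunov [6] by means of a mutual aiming procedure. His estimate contains a term proportional to the initial distance, and it leaves open whether a copy that starts elsewhere can be met exactly. The aim of the present paper is to answer this question for simple motions when the pursued copy is confined to a bounded set.

For $\alpha=1$, this is Rado's problem of the lion and the man. Besicovitch showed that a man in a disc escapes forever from an equally fast lion (see [8]). Croft [5] proved that $n$ lions are necessary and sufficient in the $n$-dimensional ball. Permission to leave the ball does not help these lions, since the projection onto it does not increase speeds.

Pursuit in fractional order systems has been studied mainly by the method of resolving functions (see, e.g., [4, 9, 12], and [11] for integral constraints). For equal capabilities and a state constraint on the evader, sufficient conditions for capture were given by Petrov [10] and for evasion by Bannikov [1]. We know of no earlier result that determines the least number of pursuers, or bounds it independently of $n$.

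It turns out that the classical answer fails for every $\alpha<1$. Let the common control set be convex and compact and contain the origin in its interior, and let only the evader be constrained. Then one pursuer captures the evader if $n\le2$ (Theorem 3.1). If the control set has a $C^1$ boundary, two pursuers capture the evader in every dimension (Theorem 4.1). This is the main result. When the control set is the unit ball and $n\ge3$, one pursuer is not enough (Theorem 3.2).

The proofs use the forecast of the relative motion, that is, the motion that would follow if the pursuer copied the evader's control from now on. If the forecast passes through zero, copying leads to capture, as in Pontryagin's first direct method [13]. For $\alpha=1$, the forecast is a point. For $\alpha<1$, it is a curve, and the pursuer can make it pass near zero in many directions. It can then block any one direction of the evader's motion by parallel approach (cf. [14]), while the other pursuer corrects its own forecast. By exchanging these roles infinitely often in finite time, the two drive a forecast exactly to zero.

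Several tools come from earlier work. Continuation of a motion with zero derivative is standard in games with memory (see, e.g., [7]). Integral representations of such continuations, and their ability to take almost any shape, appear in [3]. The evasion strategy uses Besicovitch's steps of harmonic length.

The material is arranged in seven sections. Sect. 1 collects properties of forecasts and of the kernel. Sect. 2 describes the game and reduces it to an auxiliary problem. One pursuer is treated in Sect. 3 and two pursuers in Sect. 4. In Sect. 5, the pursuers are kept near a convex constraint set, and their strategies are realized approximately by control with a guide. Sect. 6 contains an example, and Sect. 7 concludes.

## 1. Notation and Preliminary Results

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean scalar product and norm, and let $B(r)$ be the closed ball of radius $r$ about the origin. Fix $\alpha\in(0,1)$ and put
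$$k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad \rho(t)=\frac{t^\alpha}{\Gamma(\alpha+1)},\qquad (I^\alpha w)(t)=\int_0^tk(t-\tau)w(\tau)\,d\tau .$$
As in [6], a *motion* is a function $z=z_0+I^\alpha w$ with a measurable locally bounded $w$. Then ${}^CD^\alpha z=w$ almost everywhere [6, Proposition 1.2]. For $H>0$, the motion $H^{-\alpha}z(Ht)$ has the derivative $w(Ht)$.

### 1.1. Forecast of a Motion

**Definition 1.1.** The *forecast* of a motion $z=z_0+I^\alpha w$ is the function
$$\widehat z(t,T)=z_0+\int_0^tk(T-\tau)w(\tau)\,d\tau,\qquad 0\le t\le T .$$

**Proposition 1.1.** *The forecast has the following properties.*

- *(A.1) It is continuous, is smooth in $T$ for $T>t$, and tends to $z_0$ as $T\to\infty$. Also, $\widehat z(t,t)=z(t)$. If $w=0$ on $[t,T]$, then $z(T)=\widehat z(t,T)$.*
- *(A.2) If $\|z\|\le R$ on $[0,t]$ and $T>t$, then $\|\widehat z(t,T)\|\le R$ and $\|\partial_T\widehat z(t,T)\|\le R/(T-t)$.*
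- *(A.3) If, in addition, $z=0$ on $[t-\ell,t]$, where $0<\ell\le t$, then $R$ in these bounds can be replaced by $R\,((T-t)/\ell)^\alpha$.*

*Proof.* Property (A.1) follows from the definition. Put $z(\tau)=z_0$ for $\tau<0$ and
$$K(\tau)=\frac{\sin\pi\alpha}{\pi}\,\frac{(T-t)^\alpha}{(t-\tau)^\alpha(T-\tau)},\qquad\tau<t .$$
We have
$$\int_{-\infty}^tK(\tau)\,d\tau=1,\qquad \int_a^tK(\tau)k(\tau-a)\,d\tau=k(T-a),\quad a<t .$$
Indeed, the substitutions $\xi=\frac{T-t}{t-\tau}$ and $\xi=\frac{(\tau-a)(T-t)}{(t-\tau)(T-a)}$, respectively, reduce these equalities to $\int_0^\infty\xi^{\alpha-1}(1+\xi)^{-1}d\xi=\pi/\sin\pi\alpha$. By the Fubini theorem,
$$\widehat z(t,T)=\int_{-\infty}^tK(\tau)z(\tau)\,d\tau .$$
Properties (A.2) and (A.3) follow, since $|\partial_TK|\le K/(T-t)$ and $\int_{-\infty}^{t-\ell}K\,d\tau\le((T-t)/\ell)^\alpha$. □

**Lemma 1.1.** *Let $\|f\|\le M$ on $[t_0,t]$, and let $\|\int_\tau^tf\|\le M\Delta$ for every $\tau\in[t_0,t]$. Then*
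$$\Big\|\int_{t_0}^tk(T-\tau)f(\tau)\,d\tau\Big\|\le M\rho(\Delta),\qquad T\ge t .$$

*Proof.* For $c>0$, the set $E_c=\{\tau\in(t_0,t):k(T-\tau)>c\}$ is empty or is an interval with the right end $t$. The left-hand side therefore does not exceed
$$\int_0^\infty\Big\|\int_{E_c}f\Big\|\,dc\le M\int_0^\infty\min\{\Delta,|E_c|\}\,dc\le M\int_0^\Delta k(\tau)\,d\tau .\qquad\square$$

### 1.2. Shifts of the Kernel

Let $3<T_1<\dots<T_m<4$ and $\mathbf k(t)=(k(T_l-t))_{l=1}^m$, $t\in[0,2]$.

**Proposition 1.2.** *The following statements hold.*

- *(B.1) The $2m$ functions $k(T_l-\cdot)$, $k'(T_l-\cdot)$ are linearly independent on every subinterval of $[0,2]$. Hence their integrals against a bounded function on this subinterval can be prescribed arbitrarily.*
- *(B.2) For $m\ge2$, there exist $h_*>0$ and $C_1\ge1$ with the following property. If $0<h\le h_*$ and $[t_0-2mh,t_0+2mh]\subset[0,2]$, then the vectors $\mathbf k(t_0+jh)$, $j\in\overline{0,m-1}$, form a basis of $\mathbb R^m$. The coordinates $L_j(t)$ of $\mathbf k(t)$ in this basis satisfy*
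$$\sum_j|L_j(t)|\le C_1,\qquad\sum_j|L_j'(t)|\le C_1/h,\qquad|t-t_0|\le2mh .$$

*Proof.* A vanishing linear combination of the functions in (B.1) vanishes for all $t<T_1$ by analyticity. As $t\uparrow T_1$, the two functions with $l=1$ are unbounded, with different orders of growth, while the others are bounded. So the coefficients of these two functions are zero. Repeating the argument for $T_2,\dots,T_m$ gives (B.1).

The derivative $\mathbf k^{(q)}(t)$ is a nonzero multiple of $((T_l-t)^{\alpha-1-q})_{l=1}^m$. By the Vandermonde determinant formula, the derivatives of orders $0,\dots,m-1$ form a basis. Thus $\mathbf k^{(m)}$ is their linear combination with coefficients continuous on $[0,2]$.

For $p\in\mathbb R^m$ and $h\le1$, put $g(\theta)=\langle p,\mathbf k(t_0+h\theta)\rangle$, $|\theta|\le2m$. With constants independent of $p$, $t_0$ and $h$, we have
$$\|g^{(m)}\|_\infty\le Ch\|g\|_{C^{m-1}},\qquad \|g\|_{C^{m-1}}\le C\Big(\max_{0\le j<m}|g(j)|+\|g^{(m)}\|_\infty\Big).$$
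The second inequality is the usual error bound for Lagrange interpolation. For small $h$, we obtain $\|g\|_{C^{m-1}}\le2C\max_j|g(j)|$. In particular, if all $g(j)$ vanish, then $p=0$, which proves the basis property. Applying the same bound to the vectors $p$ of the dual basis gives the estimates of $L_j$. □

## 2. Pursuit Game with a State Constraint

The motions of $N$ pursuers and of the evader are described by
$$({}^CD^\alpha x_i)(t)=u_i(t),\quad x_i(0)=x_{i0},\qquad ({}^CD^\alpha y)(t)=v(t),\quad y(0)=y_0, \tag{2.1}$$
where $t\ge0$, $i\in\overline{1,N}$, and $x_{i0}\ne y_0$. The controls $u_i$ and $v$ are measurable functions with values in a set $P\subset\mathbb R^n$. The evader must remain in a compact set $G\ni y_0$. Of the two conditions below, the first is assumed throughout and the second where indicated.

- (P.1) The set $P$ is convex and compact, and $0\in\operatorname{int}P$.
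- (P.2) The boundary of $P$ is of class $C^1$.

**Definition 2.1.** A *quasi-strategy* of the pursuers is a map $v\mapsto(u_1,\dots,u_N)$ such that controls $v$ that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. It *captures the evader by the time $T$* if, whenever $y$ stays in $G$ on $[0,T]$, we have $x_i(t)=y(t)$ for some $i$ and some $t\le T$.

**Definition 2.2.** A *step-by-step strategy* of the evader acts at times $0=\tau_0<\tau_1<\dots$ that tend to infinity. At the time $\tau_j$, it uses the motions on $[0,\tau_j]$ to choose $\tau_{j+1}$ and the control on $[\tau_j,\tau_{j+1})$.

A step-by-step strategy and a quasi-strategy together generate a unique play. Hence, if the evader has a step-by-step strategy that avoids capture for all controls of the pursuers, no quasi-strategy captures it (cf. [2]). We describe the pursuers' controls only while the evader respects the constraint imposed on it. After a violation, one may put $u_i=v$.

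Let $s_i=y-x_i$ and $w_i=v-u_i$. By (A.1), if $\widehat s_i(t,T)=0$, then the choice $u_i=v$ on $[t,T]$ gives capture at the time $T$. This leads to the following *auxiliary problem*. Let $\Omega=[0,2]\times[3,4]$. Given $\varphi_i\in C^1([3,4],\mathbb R^n)$, define on $\Omega$
$$\Phi_i(t,T)=\varphi_i(T)+\int_0^tk(T-\tau)v(\tau)\,d\tau,\qquad F_i(t,T)=\varphi_i(T)+\int_0^tk(T-\tau)w_i(\tau)\,d\tau .$$
The *goal* of the pursuers is to make some $F_i$ vanish at some point of $\Omega$.

**Definition 2.3.** We say that $N$ pursuers *solve the auxiliary problem* if there is $\varepsilon_0=\varepsilon_0(n,\alpha,P)>0$ such that, for any functions $\varphi_i$, some quasi-strategy reaches the goal against every $v$ satisfying
$$\|\Phi_i\|+\|\partial_T\Phi_i\|\le\varepsilon_0\quad\text{on }\Omega,\qquad i\in\overline{1,N}. \tag{2.2}$$

**Proposition 2.1.** *Suppose that $N$ pursuers solve the auxiliary problem, and that $G$ and all $x_{i0}$ lie in $B(R)$. Then the pursuers capture the evader by the time $4(4R/\varepsilon_0)^{1/\alpha}$.*

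*Proof.* Let $H=(4R/\varepsilon_0)^{1/\alpha}$, and take $H$ and $H^\alpha$ as the units of time and length. Put $\varphi_i\equiv y_0-x_{i0}$. Then $F_i=\widehat s_i$, and $\Phi_i$ is the forecast of the motion $y-x_{i0}$, which is bounded by $\varepsilon_0/2$. Since $T-t\ge1$ on $\Omega$, property (A.2) gives (2.2). The pursuers follow their quasi-strategy until the first time $t$ at which some $F_i(t,\cdot)$ has a zero in $[3,4]$. From then on, they use $u_i=v$. □

## 3. One Pursuer

### 3.1. Capture in the Plane

**Theorem 3.1.** *Let (P.1) hold and $n\le2$. Then one pursuer solves the auxiliary problem. Consequently, if $G$ and $x_{10}$ lie in $B(R)$, it captures the evader by the time $CR^{1/\alpha}$, where $C=C(n,\alpha,P)$.*

*Proof.* Let $n=2$, let $e_1,e_2$ be the standard basis, and put $T_1=7/2$. By (B.1), there is a bounded function $u^0$, equal to $e_2$ on $[1/2,2]$, such that
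$$X(t,T)=\int_0^tk(T-\tau)u^0(\tau)\,d\tau$$
satisfies $X(1,T_1)=0$ and $\partial_TX(1,T_1)=e_1$. Multiply $u^0$ by a small positive number so that it takes values in $P$.

The vector $\partial_tX(1,T_1)$ is a positive multiple of $e_2$. Hence $X$ is a diffeomorphism near a small closed disc $U\subset\Omega$ centered at $(1,T_1)$. Choose $0<\varepsilon_0<\min_{\partial U}\|X\|$, and let the pursuer use $u^0$. Under (2.2), the continuous map $F_1=\Phi_1-X$ has nonzero Brouwer degree on $U$. So it vanishes somewhere in $U$.

For $n=1$, take $u^0$ equal to a positive constant on $[1/2,2]$ and such that $X(1,T_1)=0$, and apply the intermediate value theorem to $F_1(\cdot,T_1)$. Proposition 2.1 completes the proof. □

### 3.2. Evasion in Higher Dimensions

**Theorem 3.2.** *Let $P=B(1)$, $n\ge3$ and $N=1$. For every $\varepsilon>0$, the evader has a step-by-step strategy that ensures $y(t)\ne x_1(t)$ and $\|y(t)-y_0\|\le\varepsilon$ for all $t\ge0$ and all controls of the pursuer.*

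*Proof.* We omit the index $1$. Choose $c>0$ with $\rho(5c)\le\varepsilon$. Put $h_j=c/(j+1)$, $t_0=0$ and $t_{j+1}=t_j+h_j$, so that $t_j\to\infty$. The evader maintains the condition
$$\widehat s(t,T)\ne0,\qquad T\ge t. \tag{3.1}$$
It holds at $t=0$ and excludes capture.

Assume that (3.1) holds at $t_j$. By (A.1), the set
$$E=\{\widehat s(t_j,T):T\ge t_j\}\cup\{s(0)\}$$
is compact and does not contain zero. Its radial projection to the unit sphere consists of a smooth curve and at most two further points. Since $n\ge3$, this projection has measure zero. So lines through the origin that miss $E$ are dense among all such lines.

Let $V_j=\int_0^{t_j}v$. Choose a line that misses $E$ and is so close to the direction of $V_j$ that $\|QV_j\|\le h_j$, where $Q$ is the orthogonal projection along this line. Then $d=\min_{z\in E}\|Qz\|>0$. Divide $[t_j,t_{j+1}]$ into equal steps of a length $\Delta$ with $2\rho(\Delta)<d$. Put
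$$v(t)=0\ \text{ on the first step},\qquad v(t)=Qu(t-\Delta)\ \text{ on the other steps}.$$
This is a step-by-step rule, because the past motion of the pursuer determines its past control.

The function $v-Qu$ is bounded by $2$, and its integral over any subinterval of $[t_j,t_{j+1}]$ has norm at most $2\Delta$. By Lemma 1.1,
$$\|Q\widehat s(t,T)-Q\widehat s(t_j,T)\|\le2\rho(\Delta)<d,\qquad t\in[t_j,t_{j+1}],\quad T\ge t .$$
Thus (3.1) holds up to $t_{j+1}$.

On the same interval $v=Qv$, and therefore
$$\Big\|\int_0^tv\Big\|^2\le\|V_j\|^2+2\|QV_j\|h_j+h_j^2\le\|V_j\|^2+3h_j^2 .$$
Summing over $j$ gives $\|\int_0^tv\|^2\le5c^2$ for all $t$. So the integral of $v$ over any interval has norm at most $5c$, and Lemma 1.1 yields $\|y(t)-y_0\|\le\rho(5c)\le\varepsilon$. □

## 4. Two Pursuers

In this section, $N=2$ and conditions (P.1), (P.2) hold. We solve the auxiliary problem in four steps. First, both curves $F_i(t,\cdot)$ are made to pass near zero in many directions. Next, we construct a *round*, in which one pursuer blocks the evader and the other makes a prescribed displacement with a small relative error. Rounds are then combined into a *stage*, which improves one curve much more than it spoils the other. Finally, the stages are repeated with exchanged roles.

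### 4.1. Preparation

Put $\eta=1/300$. Choose unit vectors $A_1,\dots,A_m$ such that every unit vector is within $\eta$ of one of them, and fix $3<T_1<\dots<T_m<4$. By (B.1) and (P.1), there exist $\sigma>0$ and a control $u^0:[0,1]\to P$ such that
$$\int_0^1k(T_l-\tau)u^0(\tau)\,d\tau=0,\qquad\int_0^1k'(T_l-\tau)u^0(\tau)\,d\tau=\sigma A_l,\qquad l\in\overline{1,m}.$$
Both pursuers use $u^0$ on $[0,1]$. From now on, we assume (2.2) with some $\varepsilon_0\le\eta\sigma/2$, to be fixed at the end. Then
$$\|F_i(1,T_l)\|\le\varepsilon_0 . \tag{4.1}$$
For $t\ge1$, we have
$$\partial_TF_i(t,T)=\partial_T\Phi_i(t,T)-\int_0^1k'(T-\tau)u^0(\tau)\,d\tau-\int_1^tk'(T-\tau)u_i(\tau)\,d\tau .$$
Hence there is $\delta\in(0,T_1-3)$, independent of $\varepsilon_0$ and of the controls used after the time $1$, such that
$$\|\partial_TF_i(t,T)+\sigma A_l\|\le\eta\sigma,\qquad t\in[1,1+\delta],\quad T\in[T_l-\delta,T_l]. \tag{4.2}$$
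All further actions take place in $[1,1+\delta]$.

Condition (P.2) is used only in the following proposition, where $\operatorname{pr}_P$ is the metric projection onto $P$.

**Proposition 4.1.** *There exists $\lambda>0$ such that, for every $v\in P$ and every unit vector $e$, either $v-\lambda e\in P$ or $\|\operatorname{pr}_P(v+\lambda e)-(v+\lambda e)\|\le\eta\lambda$.*

*Proof.* The Minkowski functional $g$ of $P$ is continuously differentiable outside the origin. Let $v-\lambda e\notin P$. For small $\lambda$, we have $1/2\le g(v)\le1$. Uniform continuity of $\nabla g$ near the set of such $v$ gives
$$g(v+\lambda e)\le2g(v)-g(v-\lambda e)+o(\lambda)\le1+o(\lambda),$$
uniformly in $v$ and $e$. So the distance from $v+\lambda e$ to $P$ is $o(\lambda)$. □

### 4.2. A Round

Put $r_0=\sigma\delta/(2k(1))$.

**Definition 4.1.** Let $0<r\le r_0$. Pursuer $i$ is *$r$-ready* at the time $t$ if there is $Z\in B(r)$ such that
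$$\Big\|\frac{F_i(t,T_l)}{k(T_l-t)}-Z\Big\|\le\eta r,\qquad l\in\overline{1,m}.$$

In a round, one pursuer is called the *guard* and the other the *mover*. We mark them by the indices $\mathrm g$ and $\mathrm m$.

**Lemma 4.1.** *Let the guard be $r$-ready at a time $t\ge1$. Let $c\in\mathbb R^n$ and $t+(\|c\|+2r)/\lambda\le1+\delta$. Then the pursuers can ensure that either the goal is reached or, at some time $t'\le t+(\|c\|+2r)/\lambda$,*
$$\Big\|\int_t^{t'}w_{\mathrm m}-c\Big\|\le\frac{\|c\|}{27},\qquad\int_t^{t'}\|w_{\mathrm m}\|\le2\|c\|,\qquad\int_t^{t'}\|w_{\mathrm g}\|\le2r . \tag{4.3}$$

*Proof.* For $c=0$, take $t'=t$. Otherwise, put $\bar c=c/\|c\|$ and $q=r\bar c-Z$, so that $\|q\|\le2r$. Choose $l$ with $\big\|q-\|q\|A_l\big\|\le\eta\|q\|$, and put
$$k_l=k(T_l-t)\le k(1),\qquad T'=T_l-k_l\|q\|/\sigma\in[T_l-\delta,T_l].$$
Integrating (4.2) over $[T',T_l]$, we obtain
$$\big\|F_{\mathrm g}(t,T')-F_{\mathrm g}(t,T_l)-k_l\|q\|A_l\big\|\le\eta k_l\|q\| .$$
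Together with readiness, this gives
$$\|F_{\mathrm g}(t,T')/k_l-r\bar c\|\le\eta r+2\eta\|q\|\le5\eta r .$$
Hence $0<\|F_{\mathrm g}(t,T')\|\le2rk_l$, and the unit vector $e=-F_{\mathrm g}(t,T')/\|F_{\mathrm g}(t,T')\|$ satisfies $\|e+\bar c\|\le10\eta$.

At times $\tau\ge t$, the pursuers apply the following rule.

1. If $v(\tau)-\lambda e\in P$, then $u_{\mathrm g}=v-\lambda e$ and $u_{\mathrm m}=v$.
2. Otherwise, $u_{\mathrm g}=v$ and $u_{\mathrm m}=\operatorname{pr}_P(v+\lambda e)$.

The round ends when the total time spent in case 2 reaches $\|c\|/\lambda$.

In case 1, the point $F_{\mathrm g}(\tau,T')$ moves straight towards zero with the speed $\lambda k(T'-\tau)\ge\lambda k_l$. In case 2, it does not move. Unless it reaches zero, case 1 therefore occupies less than $2r/\lambda$ units of time. This proves the bound on $t'$ and the last inequality in (4.3).

In case 1, we have $w_{\mathrm m}=0$. In case 2, we have $\|w_{\mathrm m}+\lambda e\|\le\eta\lambda$ by Proposition 4.1. Thus $\int\|w_{\mathrm m}\|\le(1+\eta)\|c\|$ and $\|\int w_{\mathrm m}-c\|\le11\eta\|c\|\le\|c\|/27$. □

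Note that the cost $2r$ to the guard does not depend on the size of the mover's displacement.

### 4.3. A Stage

A stage is specified by an initial time $t_0\ge1$ and a step $h\in(0,h_*]$ with $t_0+2mh\le1+\delta$. It occupies the interval $[t_0,t_0+mh]$ and has the nodes $t_j=t_0+jh$, $j\in\overline{0,m-1}$. By (B.2), there are unique vectors $c_{ij}\in\mathbb R^n$ such that
$$F_i(t_0,T_l)=\sum_{j=0}^{m-1}k(T_l-t_j)\,c_{ij},\qquad l\in\overline{1,m}. \tag{4.4}$$
We measure the error of pursuer $i$ by
$$S_i(t_0,h)=\sum_j\|c_{ij}\| .$$

Put $C_2=28mC_1$. Choose $J\in\mathbb N$ with $\Lambda=3^J\ge4C_2^2$, and put $\gamma=\lambda/(8\Lambda^4)$. Then choose $h_0\in(0,h_*]$ such that
$$2mh_0\le\delta,\qquad12m^2\Lambda h_0\le\eta,\qquad2\Lambda\gamma h_0\le r_0 . \tag{4.5}$$

**Lemma 4.2.** *Let $h\le h_0$, $S_1(t_0,h)\le a$ and $S_2(t_0,h)\le b$, where $a,b>0$ and $a+b\le\gamma h$. Then the pursuers can ensure that either the goal is reached during the stage or*
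$$S_1(t_0+mh,h/2)\le C_2\Lambda^{-2}a,\qquad S_2(t_0+mh,h/2)\le C_2\Lambda b . \tag{4.6}$$

*Proof.* Assume that the goal is not reached. Put
$$W_i(t)=\int_{t_0}^tw_i,\qquad Z_i(t)=\sum_jc_{ij}+W_i(t).$$
The construction below preserves, round by round, the bounds
$$\int_{t_0}^t\|w_1\|\le11m\Lambda a,\qquad\int_{t_0}^t\|w_2\|\le11m\Lambda b . \tag{4.7}$$

*Readiness.* The logarithmic derivative of $k(T_l-\cdot)$ on $[0,2]$ is bounded by $1$. So $|k(T_l-\tau)/k(T_l-t)-1|\le2mh$ for any two times $t,\tau$ of the stage. From (4.4), (4.5) and (4.7), we derive
$$\Big\|\frac{F_1(t,T_l)}{k(T_l-t)}-Z_1(t)\Big\|\le2mh\,(a+11m\Lambda a)\le2\eta a .$$
Hence pursuer 1 is $r$-ready whenever $\max\{2a,\|Z_1(t)\|\}\le r\le r_0$. The same holds for pursuer 2 with $b$ and $Z_2$.

*A series of rounds.* Let $r=2a$ if pursuer 1 is the guard, and $r=2b$ otherwise. Suppose that $\|Z_{\mathrm g}\|\le r$ and that $W_{\mathrm m}$ is within a distance $d$ of a target point. Perform $J$ successive rounds with the radii $r,3r,\dots,3^{J-1}r$. In each round, take for $c$ the current difference between the target and $W_{\mathrm m}$.

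All these radii are at most $2\Lambda\gamma h\le r_0$. By (4.3), a round with a radius $r'$ changes $Z_{\mathrm g}$ by at most $2r'$, so the guard is $3r'$-ready for the next round. Summing (4.3) over the series, we see that:

- the final distance from $W_{\mathrm m}$ to the target is at most $27^{-J}d=\Lambda^{-3}d$;
- $\int\|w_{\mathrm m}\|\le3d$ and $\int\|w_{\mathrm g}\|\le\Lambda r$;
- the series lasts at most $(2d+\Lambda r)/\lambda$.

*Actions at a node.* Put $Y_{-1}=0$ and $Y_j=-(c_{10}+\dots+c_{1j})$. Suppose that, at the node $t_j$,
$$\|W_1-Y_{j-1}\|\le3\Lambda^{-2}a,\qquad\|W_2\|\le3\Lambda b . \tag{4.8}$$
This is true for $j=0$. Starting at $t_j$, the pursuers perform two series.

In the first series, pursuer 1 is the guard, and $W_2$ is steered to $0$. This is admissible, since $Z_1=\sum_{j'\ge j}c_{1j'}+W_1-Y_{j-1}$ has norm at most $2a$. After this series,
$$\|W_2\|\le3\Lambda^{-2}b\le b,\qquad\|W_1-Y_j\|\le a+2\Lambda a+a\le3\Lambda a .$$
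In particular, $\|Z_2\|\le2b$.

In the second series, pursuer 2 is the guard, and $W_1$ is steered to $Y_j$. After it,
$$\|W_1-Y_j\|\le3\Lambda^{-2}a,\qquad\|W_2\|\le b+2\Lambda b\le3\Lambda b .$$

The two series add at most $11\Lambda a$ and $11\Lambda b$ to the integrals in (4.7). As there are $m$ nodes, (4.7) holds throughout. Together, the two series last at most
$$\Delta=8\Lambda(a+b)/\lambda\le\Lambda^{-3}h .$$
For the rest of the interval $I_j=[t_j,t_j+h]$, both pursuers use $u_i=v$. So (4.8) holds with $j+1$ in place of $j$ at the time $t_j+h$.

*The new errors.* At the end of the stage, we have
$$F_1(t_0+mh,T_l)=\sum_jk(T_l-t_j)\Big(c_{1j}+\int_{I_j}w_1\Big)+\sum_j\int_{I_j}\big(k(T_l-\tau)-k(T_l-t_j)\big)w_1(\tau)\,d\tau .$$
By (4.8) at both ends of $I_j$, we get $\|c_{1j}+\int_{I_j}w_1\|\le6\Lambda^{-2}a$. On $I_j$, the function $w_1$ vanishes after $t_j+\Delta$.

Apply (B.2) with the initial time $t_0+mh$ and the step $h/2$. Its estimates cover the whole present stage and give
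$$S_1(t_0+mh,h/2)\le6mC_1\Lambda^{-2}a+\frac{2C_1\Delta}{h}\cdot11m\Lambda a\le28mC_1\Lambda^{-2}a .$$
For pursuer 2, they give
$$S_2(t_0+mh,h/2)\le C_1\Big(b+\int_{t_0}^{t_0+mh}\|w_2\|\Big)\le12mC_1\Lambda b .$$
This proves (4.6). □

### 4.4. Capture

**Theorem 4.1.** *Let (P.1) and (P.2) hold, and let $n$ be arbitrary. Then two pursuers solve the auxiliary problem. Consequently, if $G$, $x_{10}$ and $x_{20}$ lie in $B(R)$, they capture the evader by the time $CR^{1/\alpha}$, where $C=C(n,\alpha,P)$.*

*Proof.* Put $a_0=\gamma h_0/(4C_2\Lambda)$. None of the constants chosen so far depends on $\varepsilon_0$. By (4.1) and (4.4), we can fix $\varepsilon_0\le\eta\sigma/2$ so small that $S_i(1,h_0)\le a_0$ for $i=1,2$.

Starting at the time $1$, the pursuers perform consecutive stages with the steps $h_0,h_0/2,h_0/4,\dots$. After each stage, they exchange their roles in Lemma 4.2. Every stage satisfies $t_0+2mh=1+2mh_0\le1+\delta$.

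Suppose that the goal is not reached during any stage. After the first stage, the errors are at most $C_2\Lambda^{-2}a_0$ and $C_2\Lambda a_0$. The sum of these bounds is at most $\gamma h_0/2$, so Lemma 4.2 applies to the second stage. After it, both errors are at most
$$C_2^2\Lambda^{-1}a_0\le a_0/4,$$
and the step is $h_0/4$. We are back in the initial situation, with $a_0$ and $h_0$ divided by $4$. By induction, both errors are at most $4^{-p}a_0$ after $2p$ stages.

The initial times of the stages increase to $t_\infty=1+2mh_0$. By (4.4), we have $\|F_1(t_0,T_1)\|\le k(1)S_1(t_0,h)$. Continuity now gives $F_1(t_\infty,T_1)=0$, so the goal is reached.

The controls are measurable and, at each time, depend only on the past and current values of $v$. Thus they define a quasi-strategy. Proposition 2.1 completes the proof. □

Theorems 3.1, 3.2 and 4.1 give the following result.

**Corollary 4.1.** *Let $\alpha\in(0,1)$, $P=B(1)$, and $y_0\in\operatorname{int}G$. For any initial states $x_{i0}\ne y_0$, the least number of pursuers that capture the evader is $1$ if $n\le2$, and is $2$ if $n\ge3$.*

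## 5. Confined Pursuers and Control with a Guide

In this section, we assume the hypotheses of Theorem 3.1 with $N=1$, or those of Theorem 4.1 with $N=2$.

### 5.1. Pursuit Near the Constraint Set

**Theorem 5.1.** *Let $G$ be convex and contain all $x_{i0}$. For every $\varepsilon>0$, there exist $T>0$ and a quasi-strategy that captures the evader by the time $T$ and, until then, keeps every pursuer within the distance $\varepsilon$ of $G$.*

*Proof.* Let $d=\operatorname{diam}G$, $M=\max_{u\in P}\|u\|$ and $H=(4d/\varepsilon_0)^{1/\alpha}$. Choose $\nu\in(0,1)$ with $\nu\,(2d+M\rho(4H))\le\varepsilon$. For numbers $t_*>t_1>0$ to be chosen, put
$$\mu(t)=\max\{\nu,1-t/t_1\},\qquad p_i=y-x_{i0}.$$
Extend both functions to $t<0$ by their values at zero.

On $[0,t_*]$, let $x_i=y-\mu p_i=(1-\mu)y+\mu x_{i0}$. This point lies in $G$. To check admissibility, we use the identity
$$\mu p_i=p_i(0)+I^\alpha(\mu v+\chi_i),\qquad\chi_i(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^t\frac{(\mu(t)-\mu(\tau))\,p_i(\tau)}{(t-\tau)^{1+\alpha}}\,d\tau .$$
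For Lipschitz $p_i$, it follows from the Marchaud formula
$$({}^CD^\alpha z)(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^t\frac{z(t)-z(\tau)}{(t-\tau)^{1+\alpha}}\,d\tau .$$
In general, it follows by passing to the limit. Indeed, by [6, Corollary 3.1], every motion on a segment is a uniform limit of Lipschitz motions whose Caputo derivatives converge to its own in $L^q$, for any fixed $q\in(1/\alpha,\infty)$.

Since $|\mu(t)-\mu(\tau)|\le\min\{1,(t-\tau)/t_1\}$, we have $\|\chi_i\|\le d\,t_1^{-\alpha}/\Gamma(2-\alpha)$. For large $t_1$, the control $u_i=(1-\mu)v-\chi_i$ therefore belongs to $P$.

After $t_*$, put $u_i=(1-\nu)v+\nu\widetilde u_i$ with $\widetilde u_i\in P$. The motion $s_i/\nu$ then has the derivative $v-\widetilde u_i$. On $[0,t_*]$, it equals $p_i+q_i$, where $q_i=(\mu/\nu-1)p_i$. Its forecast for $t\ge t_*$ is thus
$$\widehat p_i(t,T)+\widehat q_i(t_*,T)-\int_{t_*}^tk(T-\tau)\widetilde u_i(\tau)\,d\tau . \tag{5.1}$$

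Move the origin of time to $t_*$, and take $H$ and $H^\alpha$ as the units. We obtain the auxiliary problem with the controls $\widetilde u_i$, in which $\Phi_i$ comes from the first two terms of (5.1). By (A.2), the first term contributes at most $\varepsilon_0/2$ to (2.2). The motion $q_i$ is bounded by $d/\nu$ and vanishes on $[t_1,t_*]$. By (A.3), for large $t_*$ the second term also contributes at most $\varepsilon_0/2$, and $\|\widehat q_i(t_*,T)\|\le d$ for $T\in[t_*,t_*+4H]$.

As in Proposition 2.1, the pursuers capture the evader by the time $t_*+4H$. On $[t_*,t_*+4H]$, formula (5.1) with $T=t$ gives $\|s_i(t)\|\le\nu\,(2d+M\rho(4H))\le\varepsilon$. □

### 5.2. Control with a Guide

A quasi-strategy may use the current control of the evader. Mutual aiming removes this requirement at the price of an arbitrarily small miss, with a time bound that does not depend on the miss.

**Theorem 5.2.** *Let $G$ and all $x_{i0}$ lie in $B(R)$, and let $T=C(R+1)^{1/\alpha}$, with $C$ from Theorem 3.1 or 4.1. Let $\varepsilon\in(0,1]$, and let $\{\tau_j\}$ be a sufficiently fine partition of $[0,T]$. Then pursuers that observe only the states $y(\tau_j)$, and choose their controls on $[\tau_j,\tau_{j+1})$ at the time $\tau_j$, can ensure $\|x_i(t)-y(t)\|\le\varepsilon$ for some $i$ and $t\le T$, whenever $y$ stays in $G$.*

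*Proof.* Introduce the guide ${}^CD^\alpha\widetilde y=\widetilde v$, $\widetilde y(0)=y_0$, with
$$\widetilde v(t)=\widetilde v_j\in\operatorname*{argmax}_{v\in P}\,\langle y(\tau_j)-\widetilde y(\tau_j),v\rangle,\qquad t\in[\tau_j,\tau_{j+1}).$$
For the right-hand side $g=v$ and equal initial states, [6, Theorem 5.1] states that $\|y-\widetilde y\|\le\varepsilon$ on $[0,T]$ for every control $v$, provided that the diameter of the partition is small enough. So the guide stays in $B(R+1)$.

The pursuers apply to $\widetilde v$ the quasi-strategy for the constraint set $B(R+1)$. They can do so because $\widetilde v$ is known one step ahead. They capture the guide by the time $T$, and at that moment the evader is within $\varepsilon$ of it. □

## 6. Example

The construction of Theorem 3.1 can be made explicit. Let $n=2$, $N=1$, $\alpha=1/2$, $P=B(1)$, $G=B(0.04)$ and $x_{10}=0$. The pursuer runs three legs:
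$$\sqrt2\,u^0(t)=(1,0)\ \text{ on }[0,7),\qquad(-1,1)\ \text{ on }[7,12),\qquad(0,-1)\ \text{ for }t\ge12 .$$
For $12\le t\le T$, its forecast is
$$X(t,T)=\sqrt{2/\pi}\,\Big(\sqrt T-2\sqrt{T-7}+\sqrt{T-12},\ \ \sqrt{T-7}-2\sqrt{T-12}+\sqrt{T-t}\Big).$$

Consider the trapezoid $15\le T\le19$, $12\le t\le T$. The first coordinate of $X$ is less than $-0.041$ on the side $T=15$ and greater than $0.06$ on the side $T=19$. The second coordinate is greater than $0.6$ on the side $t=12$ and less than $-0.5$ on the side $t=T$. By (A.2), the evader's forecast $\widehat y$ has norm at most $0.04$. By the Poincaré–Miranda theorem, $\widehat y-X$ vanishes somewhere in the trapezoid.

At the first such time $t$, the pursuer begins to copy the evader's control, and it captures the evader by the time $19$. After rescaling, a lion starting at the center of the unit disc catches a man confined to this disc by the time $19\cdot25^2=11875$. For $\alpha=1$, the man escapes forever.

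## 7. Conclusion

We have studied pursuit with equal capabilities for simple motions of an order $\alpha\in(0,1)$, with the evader confined to a compact set. Under conditions (P.1) and (P.2), two pursuers achieve exact capture in every dimension. When the control set is the unit ball and the evader starts at an interior point, the least number of pursuers is $1$ for $n\le2$ and $2$ for $n\ge3$, in contrast to Croft's value $n$ for $\alpha=1$. The difference comes from Proposition 1.2: the shifts of the fractional kernel are linearly independent, whereas those of a constant kernel coincide.

Two questions are left open. Theorem 5.1 keeps the pursuers in any neighborhood of a convex set $G$, but not in $G$ itself. Also, the passage from a zero of the forecast to capture uses the linearity of (2.1), so nonlinear dynamics are not covered.

## References

[1] A.S. Bannikov, Evasion from pursuers in a problem of group pursuit with fractional derivatives and phase constraints. *Vestn. Udmurt. Univ. Mat. Mekh. Komp'yut. Nauki* **27**, No 3 (2017), 309–314.

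[2] B. Bollobás, I. Leader, M. Walters, Lion and man: can both win? *Israel J. Math.* **189** (2012), 267–286.

[3] C. Bucur, Local density of Caputo-stationary functions in the space of smooth functions. *ESAIM Control Optim. Calc. Var.* **23** (2017), 1361–1380.

[4] A.A. Chikrii, I.I. Matichin, Game problems for fractional-order linear systems. *Proc. Steklov Inst. Math.* **268**, Suppl. 1 (2010), 54–70.

[5] H.T. Croft, "Lion and man": a postscript. *J. London Math. Soc.* **39** (1964), 385–390.

[6] M.I. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems. *Fract. Calc. Appl. Anal.* **21** (2018), 1238–1261. Statements are numbered as in arXiv:1710.07003.

[7] M.I. Gomoyunov, Zero-sum games for Volterra integral equations and viscosity solutions of path-dependent Hamilton–Jacobi equations. arXiv:2404.10428 (2024).

[8] J.E. Littlewood, *A Mathematician's Miscellany*. Methuen, London (1953).

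[9] A.I. Machtakova, N.N. Petrov, On a linear group pursuit problem with fractional derivatives. *Trudy Inst. Mat. Mekh. UrO RAN* **28**, No 3 (2022), 129–141.

[10] N.N. Petrov, One problem of group pursuit with fractional derivatives and phase constraints. *Vestn. Udmurt. Univ. Mat. Mekh. Komp'yut. Nauki* **27**, No 1 (2017), 54–59.

[11] N.N. Petrov, Simple group pursuit with fractional derivatives and integral constraints. *Vestn. Udmurt. Univ. Mat. Mekh. Komp'yut. Nauki* **36**, No 1 (2026), 42–55.

[12] N.N. Petrov, A.I. Machtakova, Group pursuit in a problem with fractional derivatives in the class of positional strategies with a guide. *Vestn. Udmurt. Univ. Mat. Mekh. Komp'yut. Nauki* **32** (2022).

[13] L.S. Pontryagin, Linear differential games. I. *Dokl. Akad. Nauk SSSR* **174** (1967), 1278–1280.

[14] B.N. Pshenichnyi, Simple pursuit by several objects. *Cybernetics* **12** (1976), 484–485.
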